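# The Quadratic Perceptron as a Switched System: A Short Proof of Implicit Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin (2026) proved that a quadratic perceptron, which models gradient descent on a two-layer convolutional model, separates a two-point dataset in $\tilde{\mathcal O}(\sqrt d/\mu)$ steps, whereas the classical perceptron needs $\Omega(d/\mu)$. Here $d$ is the number of features and $\mu$ is the distance between the points. The published proof of the upper bound relies on a long case analysis and on computer algebra. We give a short proof of the same theorem, with the same step size, noise level and failure probability. It rests on a single one-step inequality for an explicit potential, which follows by completing a square. The argument is self-contained, can be checked by hand, and removes one logarithmic factor from the bound.

## 1 Introduction

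Consider binary classification with the two-layer model $(c*b)^\top w$, where $b\in\mathbb R^d$ is a feature vector, $c\in\mathbb R^2$ is a circular convolution kernel, and $w\in\mathbb R^d$. Throughout, $d\ge2$. Write $\theta=(c,w)$, let $\mathbf P$ be the cyclic shift with $\mathbf Pe_1=e_2$, and define

$$
\mathbf A(a):=\begin{bmatrix}0&0&a^\top\\0&0&(\mathbf Pa)^\top\\ a&\mathbf Pa&\mathbf 0_d\end{bmatrix},\qquad a\in\mathbb R^d .
$$

A sample $b$ with label $y\in\{-1,1\}$ has margin $\frac12\theta^\top\mathbf A(yb)\theta$. Tyurin (2026, Theorem 2.1) showed that, as the norm of the starting point grows, gradient descent (GD) on the logistic loss turns into a perceptron algorithm for these quadratic margins.

### 1.1 The two-sample problem

The dataset studied in that paper consists of the all-ones vector $\mathbf 1$ with label $1$ and the vector $\mathbf 1+\mu e_1$ with label $-1$. Its matrices are

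$$
\mathbf A_1:=\mathbf A(\mathbf 1),\qquad \mathbf A_2:=\mathbf A(-\mathbf 1-\mu e_1).
$$

The *Two-Sample Quadratic Perceptron Algorithm* is the following noisy, non-batch form of the limiting method:

$$
\theta_{t+1}=\begin{cases}
(\mathbf I+\gamma\mathbf A_1)\theta_t+\xi_t & \text{if }\theta_t^\top\mathbf A_1\theta_t\le0\quad\text{(option 1)},\\[2pt]
(\mathbf I+\gamma\mathbf A_2)\theta_t+\xi_t & \text{if }\theta_t^\top\mathbf A_1\theta_t>0\text{ and }\theta_t^\top\mathbf A_2\theta_t\le0\quad\text{(option 2)}.
\end{cases}\tag{1}
$$

The vectors $\xi_t\sim\mathcal N(0,\sigma^2\mathbf I_{d+2})$ are independent. The method stops at the first time $\tau$ at which both margins are positive.

### 1.2 Previous work: controlling the Euclidean norm

The main theorem of Tyurin (2026, Theorem 5.1) states that $\tau=\tilde{\mathcal O}(\sqrt d/\mu)$ with high probability. Its proof singles out the unit vector

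$$
v:=v_{\mu,+}=\tfrac12(-1,1,1,-1,0,\dots,0)^\top .
$$

Up to noise, option 1 preserves $\langle\theta_t,v\rangle$ and option 2 multiplies it by $1+\gamma\mu$.

The hard part is to show that $\|\theta_t\|$ grows more slowly than this, since a single step can increase the norm by a constant factor. The original proof treats the four possible pairs of consecutive options separately (Lemma C.2 there). For the two mixed pairs, it bounds the roots of characteristic polynomials of degree five with SymPy (Lemmas C.5 and C.6). A further induction with four cases joins these estimates (Lemma C.3). We know of no other proof.

### 1.3 Contributions

♠ **A one-step potential.** We measure only the component $x$ of $\theta$ orthogonal to $v$, and we replace $\|x\|^2$ by $\|x\|^2-\gamma|x^\top\mathbf A_1x|$. One expansion controls this quantity under both options (Lemma 3.1). It replaces all four lemmas mentioned above.

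♣ **The full theorem, with a sharper bound.** We recover Tyurin's theorem with its original constants and save one logarithmic factor (Theorem 4.1).

The direction $v$, the plan of counting the uses of option 2, and the use of Gaussian anti-concentration to limit repetitions of an option are all due to Tyurin. We prove every fact that we use.

## 2 From Two Samples to a Switched System

Fix $\gamma=1/(4\sqrt d)$ and $0<\mu\le1/10$, and set

$$
\mathbf G:=\gamma\mathbf A_1,\qquad \mathbf J:=\mathbf A(e_1),\qquad h:=\frac1{\sqrt8}\in\Big(\frac13,\frac38\Big),\qquad \varepsilon:=\gamma\mu\le\frac1{40\sqrt2}<\frac1{56}.
$$

Since $\mathbf A(\cdot)$ is linear, $\gamma\mathbf A_2=-\mathbf G-\varepsilon\mathbf J$. Hence (1) switches between $\mathbf I+\mathbf G$ and a small perturbation of $\mathbf I-\mathbf G$, according to the sign of $\theta_t^\top\mathbf G\theta_t$. The second margin only decides when to stop.

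Let $\Pi$ be the orthogonal projector onto the image of $\mathbf G$.

> **Proposition 2.1.**
> 1. $\mathbf G^2=\Pi/8$, $\|\mathbf G\|=h$ and $\|\mathbf J\|=1$. There is a unit vector $u\perp v$ with $\mathbf Gu=hu$.
> 2. $\mathbf Gv=0$ and $\gamma\mathbf A_2v=\varepsilon v$. In particular, $\mathbf A_1$ and $\mathbf A_2$ map $v^\perp$ into itself.
> 3. $x^\top\mathbf Jx\ge-2\|\Pi x\|\,\|x\|$ for every $x\perp v$.

These facts are verified directly in Appendix A.

## 3 Properties of the Potential

Define

$$
V(x):=\sqrt{\|x\|^2-|x^\top\mathbf Gx|}=\min_{s=\pm1}\sqrt{x^\top(\mathbf I+s\mathbf G)x}.
$$

Because $\frac58\mathbf I\preceq\mathbf I\pm\mathbf G\preceq\frac{11}8\mathbf I$, this is the minimum of two norms, and

$$
\tfrac58\|x\|^2\le V(x)^2\le\|x\|^2,\qquad V(x+\xi)\le V(x)+2\|\xi\|. \tag{2}
$$

The last bound is the triangle inequality for the norm that attains the minimum at $x$.

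> **Lemma 3.1 (One step).** Let $x\perp v$.
> 1. If $x^\top\mathbf A_1x\le0$, then $V\big((\mathbf I+\gamma\mathbf A_1)x\big)\le V(x)$.
> 2. If $x^\top\mathbf A_1x>0$, then $V\big((\mathbf I+\gamma\mathbf A_2)x\big)\le(1+48\varepsilon^2)V(x)\le\big(1+\tfrac67\varepsilon\big)V(x)$.

**Why does this potential work?** The algorithm uses $\mathbf I+s\mathbf G$ when the sign $s$ attains the minimum in $V$. We measure the new point with the opposite sign, which produces

$$
(\mathbf I+s\mathbf G)(\mathbf I-s\mathbf G)=\mathbf I-\Pi/8 . \tag{3}
$$

So $V^2$ drops by a multiple of $\|\Pi x\|^2$. To first order, the perturbation $\varepsilon\mathbf J$ costs at most a multiple of $\varepsilon\|\Pi x\|\|x\|$. Completing the square leaves $\mathcal O(\varepsilon^2\|x\|^2)$. Appendix A contains the calculation.

## 4 Convergence Guarantees on the Two-Sample Problem

All logarithms are natural.

> **Theorem 4.1.** Let $d\ge2$, $0<\mu\le\frac1{10}$, $\rho\in(0,1)$ and $\langle\theta_0,v\rangle\ne0$. Put
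> $$
> K:=\frac{\sqrt d}{\mu},\qquad r:=\frac{\|\theta_0\|}{|\langle\theta_0,v\rangle|},\qquad \ell:=\log(2^{15}Kr^2),\qquad \ell':=\log\frac{2^{62}r^2}{\rho^3},
> $$
> $$
> A:=2^{27}\ell\ell',\qquad T:=\lceil KA\log(KA)\rceil .
> $$
> Run (1) with
> $$
> \gamma=\frac1{4\sqrt d},\qquad \sigma=\frac{|\langle\theta_0,v\rangle|}{4096\,T\sqrt{\max\{d,\log(T/\rho)\}}}.
> $$
> Then, with probability at least $1-\rho$,
> $$
> \tau<425\,K\ell\,\Big(\ell+\log\frac T\rho\Big)<T .
> $$

**Discussion.** The conclusion $\tau\le T$ is exactly Theorem 5.1 of Tyurin (2026). The condition $d\ge2$ is implicit there: for $d=1$, the vector $v$ is undefined and no separator exists. The intermediate bound is $\mathcal O\big(K\log(Kr)\log(Kr/\rho)\big)$, which has two logarithmic factors where $T$ has three.

### 4.1 Proof sketch of Theorem 4.1

**(Option 2 is used few times.)** Each use multiplies the coordinate along $v$ by $1+\varepsilon$, and the potential of the remaining component by at most $1+\frac67\varepsilon$. Option 1 preserves the former and does not increase the latter. After $\mathcal O(K\ell)$ uses, the coordinate along $v$ is so dominant that the second margin stays positive. Until then, the remaining component grows by a factor of only $e^{\mathcal O(\ell)}$.

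**(Runs of option 1 are short.)** Repeating option 1 amplifies the noise along $u$ by $1+h$ per step. A run of more than logarithmic length would contradict the bound just obtained.

Multiplying the number of runs by their length bounds $\tau$. Appendix B gives the full proof.

## 5 Related Work

**Perceptrons and the logistic loss.** Comparing the growth of a correlation with the growth of a norm is the classical argument of Block (1962) and Novikoff (1962) for the perceptron of Rosenblatt (1958). Tyurin (2025) identified the batch perceptron as the large-step limit of logistic regression, and Musat and Boumal (2026) extended this connection to several classes. These results concern linear models.

**Switched linear systems.** Minima of quadratic forms are standard Lyapunov functions for state-dependent switching; see Geromel and Colaneri (2006) and Zhang et al. (2009). We borrow this idea, but no theorem, from that literature. What is specific to our proof is the pair of forms $\mathbf I\pm\gamma\mathbf A_1$ and the perturbation estimate on $v^\perp$.

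**Implicit acceleration.** Arora, Cohen and Hazan (2018) showed that overparameterization can speed up GD in regression. For the present classification example, the comparison with the linear model comes from the $\Omega(d/\mu)$ lower bound of Tyurin (2026, Theorem 5.2) for the batch perceptron started near the origin. That bound is a separate direct calculation, which we do not use or repeat.

## 6 Conclusion

The oscillations of the two-sample quadratic perceptron are hard to follow in the Euclidean norm, but the minimum of two adapted norms controls them one step at a time. In this potential, the component orthogonal to $v$ grows by a factor $1+\mathcal O(\varepsilon^2)$ per use of option 2, against $1+\varepsilon$ along $v$. The argument depends on $\mathbf A_2$ being close to $-\mathbf A_1$, and we leave open whether a similar potential exists for larger datasets.

## A Proofs of Proposition 2.1 and Lemma 3.1

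**Proof of Proposition 2.1.** Let

$$
f:=\tfrac1{\sqrt2}(1,1,0,\dots,0)^\top,\qquad g:=\tfrac1{\sqrt d}(0,0,1,\dots,1)^\top .
$$

The vectors $f,g,v$ are orthonormal. The definition of $\mathbf A(\cdot)$ gives

$$
\mathbf G=h(fg^\top+gf^\top),\qquad \mathbf J(c,w)=(w_1,w_2,c_1,c_2,0,\dots,0).
$$

Part 1 follows, with $\Pi=ff^\top+gg^\top$ and $u=(f+g)/\sqrt2$. Also $\mathbf Gv=0$ and $\mathbf Jv=-v$, which gives part 2 because the matrices are symmetric.

For part 3, write $x=(c,w)$. The condition $x\perp v$ says that $c_1-c_2=w_1-w_2$. Therefore

$$
x^\top\mathbf Jx=2(c_1w_1+c_2w_2)=(c_1+c_2)(w_1+w_2)+(c_1-c_2)^2 .
$$

The claim follows from $|c_1+c_2|=\sqrt2\,|\langle f,x\rangle|\le\sqrt2\,\|\Pi x\|$ and $|w_1+w_2|\le\sqrt2\,\|x\|$. ∎

**Proof of Lemma 3.1.** Take $(s,\delta)=(1,0)$ in part 1 and $(s,\delta)=(-1,\varepsilon)$ in part 2. In both parts, $V(x)^2=x^\top(\mathbf I+s\mathbf G)x$, and the new point is $x'=(\mathbf I+s\mathbf G)x-\delta\mathbf Jx$.

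Put $p:=\Pi x$. We expand using (3) and the fact that $\Pi$ commutes with $\mathbf G$, and then apply Proposition 2.1:

$$
\begin{aligned}
V(x')^2&\le x'^\top(\mathbf I-s\mathbf G)x'\\
&=V(x)^2-\tfrac18\,p^\top(\mathbf I+s\mathbf G)p-2\delta\big(x-\tfrac18p\big)^\top\mathbf Jx+\delta^2(\mathbf Jx)^\top(\mathbf I-s\mathbf G)\mathbf Jx\\
&\le V(x)^2-\tfrac5{64}\|p\|^2+\big(4+\tfrac14\big)\delta\|p\|\|x\|+\tfrac{11}8\delta^2\|x\|^2\\
&=V(x)^2-\tfrac5{64}\big(\|p\|-\tfrac{136}5\delta\|x\|\big)^2+\big(\tfrac{289}5+\tfrac{11}8\big)\delta^2\|x\|^2 .
\end{aligned}
$$

By (2), the last term is at most $60\delta^2\|x\|^2\le96\delta^2V(x)^2$. Hence $V(x')\le(1+48\delta^2)V(x)$. Finally, $48\varepsilon<\frac{48}{56}=\frac67$. ∎

## B Proof of Theorem 4.1

Dividing $\theta_0$ and all $\xi_t$ by $\langle\theta_0,v\rangle$ rescales the iterates and changes no decision of the algorithm. We may therefore assume that

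$$
\langle\theta_0,v\rangle=1,\qquad \|\theta_0\|=r\ge1,\qquad \sigma=\frac1{2^{12}T\sqrt m},\quad\text{where } m:=\max\{d,\log(T/\rho)\}.
$$

Set $\theta_t:=\theta_\tau$ for $t>\tau$, and define

$$
\Lambda:=\ell+\log(T/\rho),\qquad L:=\lceil24\Lambda\rceil+1\le25\Lambda,\qquad t_*:=\min\{\tau,T\}.
$$

**(The noise.)** Let

$$
Y_t:=(1+h)^L\langle\theta_t,u\rangle+\sum_{j=0}^{L-1}(1+h)^{L-1-j}\langle\xi_{t+j},u\rangle .
$$

We claim that, with probability at least $1-\rho$,

$$
\|\xi_t\|\le\frac1{2T}\quad\text{and}\quad|Y_t|>e^{5\ell}\qquad\text{for all }0\le t<T. \tag{4}
$$

Since $\mathbb E\exp\big(\|\xi_t\|^2/(4\sigma^2)\big)=2^{(d+2)/2}\le e^m$, Markov's inequality gives

$$
\mathbb P\Big(\|\xi_t\|>\frac1{2T}\Big)\le e^{m-2^{20}m}\le\frac{e^{-m}}2\le\frac\rho{2T}.
$$

The iterate $\theta_t$ is independent of $\xi_t,\xi_{t+1},\dots$. So, given $\theta_t$, the variable $Y_t$ is Gaussian with standard deviation at least $\sigma(4/3)^{L-1}\ge\sigma e^{6\Lambda}$, because $(4/3)^4>e$. Bounding its density yields

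$$
\mathbb P\big(|Y_t|\le e^{5\ell}\big)\le\frac{e^{5\ell}}{\sigma e^{6\Lambda}}=2^{12}e^{-\ell}\,T\sqrt m\,\Big(\frac\rho T\Big)^6\le\frac\rho{2T},
$$

where we used $e^\ell\ge2^{15}$ and $\sqrt m\le T/\rho$. A union bound proves the claim. From now on, assume (4).

**(Option 2 is used few times.)** Write $\theta_t=z_tv+x_t$ with $x_t\perp v$, and let $n_t$ count the uses of option 2 before time $t$. By Proposition 2.1, $\theta_t^\top\mathbf A_1\theta_t=x_t^\top\mathbf A_1x_t$, so the two parts of Lemma 3.1 match the two options.

Option $i$ maps $x_t$ to $(\mathbf I+\gamma\mathbf A_i)x_t$. It multiplies $z_t$ by $1$ if $i=1$, and by $1+\varepsilon$ if $i=2$. The noise then moves each of the two components by at most $1/(2T)$. Put $q:=1+\frac67\varepsilon$. By Lemma 3.1, (2) and induction, for all $t\le t_*$,

$$
z_t\ge(1+\varepsilon)^{n_t}\Big(1-\frac t{2T}\Big),\qquad V(x_t)\le q^{n_t}\Big(r+\frac tT\Big).
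$$

In particular, using (2) again,

$$
z_t\ge\tfrac12(1+\varepsilon)^{n_t},\qquad \|x_t\|\le3r\,q^{n_t}. \tag{5}
$$

Suppose that option 2 is used at a time $t<t_*$. Since $\|\gamma\mathbf A_2\|\le h+\varepsilon\le1$,

$$
0\ge\gamma\,\theta_t^\top\mathbf A_2\theta_t=\varepsilon z_t^2+\gamma\,x_t^\top\mathbf A_2x_t\ge\varepsilon z_t^2-\|x_t\|^2 .
$$

We have $\varepsilon=1/(4K)$ and $\frac q{1+\varepsilon}=1-\frac{\varepsilon}{7(1+\varepsilon)}\le e^{-\varepsilon/8}$. Thus (5) implies

$$
e^{\varepsilon n_t/4}\le\Big(\frac{1+\varepsilon}q\Big)^{2n_t}\le144Kr^2\le e^\ell,
$$

that is, $n_t\le16K\ell$. Applying this to the last use of option 2, if there is one, shows that $n:=n_{t_*}$ satisfies

$$
n+1\le16K\ell+2\le17K\ell . \tag{6}
$$

Substituting (6) into (5), we get, for all $t\le t_*$,

$$
\|x_t\|\le3r\exp\big(\tfrac67\varepsilon\cdot17K\ell\big)\le3r\,e^{4\ell}\le e^{5\ell}. \tag{7}
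$$

**(Runs of option 1 are short.)** Suppose that the steps $t,\dots,t+L-1$ all use option 1, where $t+L\le t_*$. Since $\mathbf Gu=hu$ and $u\perp v$,

$$
Y_t=\langle\theta_{t+L},u\rangle=\langle x_{t+L},u\rangle .
$$

Then (7) gives $|Y_t|\le e^{5\ell}$, contradicting (4).

**(Counting the steps.)** The first $t_*$ steps therefore consist of $n$ uses of option 2 and at most $n+1$ runs of option 1, each of length at most $L-1$. By (6),

$$
t_*\le n+(n+1)(L-1)<(n+1)L\le425\,K\ell\Lambda .
$$

It remains to compare this with $T$. From $T\le(KA)^2$ and $\ell+\log(1/\rho)\le\ell'+\log K$, we obtain

$$
\Lambda\le\ell'+3\log(KA)\le4\ell'\log(KA).
$$

Hence $425\,K\ell\Lambda\le1700\,K\ell\ell'\log(KA)<T$. So $t_*<T$, which means that $\tau=t_*<425\,K\ell\Lambda<T$. ∎
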